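# An intercept is all you get: the propensity model behind regression imputation of the average treatment effect

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least-squares imputation with $K$ features is doubly robust within each treatment arm, with respect to a $K$-parameter model for the propensity score. The average treatment effect involves both arms, and this paper determines what remains of that model. Whatever the features, the continuous propensity scores on a connected covariate space under which imputation is consistent for all outcome regressions form a finite set, up to the logistic intercept. There are at most $\binom{2K-2}{K-1}$ of them, and arm-specific features attain this bound. Without continuity, the only further freedom is stratification. The same rigidity holds for nonlinear parametric imputation and for all estimators built from a fixed list of sample means. We also classify weighted treatment effects with rational weights. Such estimators can accommodate propensity models of arbitrary dimension, of dimension one, or with finitely many nonconstant members, according as the weights have one, two, or at least three poles.

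## 1 Introduction

A doubly robust estimator comes with two models and is consistent when either is correct. Ordinary regression sometimes has this property although it fits only one. Robins et al. (2007, Section 3) showed that linear regression imputation of a mean is consistent when the inverse response probability is linear. Kline (2011) proved the corresponding result for the effect on the treated, with linear treatment odds. Regression on treatment and covariates without interactions recovers the overlap-weighted effect when the propensity score itself is linear; see Angrist (1998) for the saturated case. In each example, $K$ regressors supply a $K$-parameter propensity model.

Han and Ding (2026) develop this idea for the average treatment effect (ATE). They show that least-squares imputation on a feature space $\mathcal V$ has no asymptotic bias in an arm if $\mathcal V$ contains either that arm's outcome regression or its propensity odds. The odds of the two arms, however, are reciprocals of each other. To be protected against arbitrary outcome regressions, the ATE needs a function and its reciprocal in the same finite-dimensional space. For polynomial features on an interval, only constants qualify. One might hope that better features would give a useful model.

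We ask how large the implicit propensity model for the ATE can be, over all choices of features. We establish that

1. apart from stratification, it consists of finitely many scores and their intercept shifts, with a sharp bound on the number (Theorem 3.1);
2. neither nonlinear parametric imputation nor any other function of finitely many sample means avoids this restriction (Theorem 3.2);
3. the contrast with the effect on the treated and the overlap-weighted effect is part of a trichotomy covering all rational weights (Theorem 3.3);
4. with $L$ treatments, at most $L-1$ continuous parameters survive (Theorem 3.4);
5. a different model, with a full $K$ parameters, appears when the conditional treatment effect lies in $\mathcal V$ (Theorem 3.5).

These results concern double robustness in its original sense, with models of fixed dimension. They are compatible with the efficiency theorem of Han and Ding (2026), in which $K$ grows and the odds need only be approximated.

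### 1.1 Other related work

The closest earlier result is Chattopadhyay and Zubizarreta (2023, Theorem 2), which lists five sufficient conditions for linear imputation to be consistent for the ATE. Following Robins et al. (2007), those authors also question how realistic inverse-linear scores are. Bruns-Smith et al. (2023) and Rutgers and Singh (2026) give further equivalences between regression, weighting and augmentation. These papers analyze given estimators. We know of no earlier bound on the propensity model that holds over all features, or of a classification of the estimands for which it can be large. The weighted estimands we use are those of Li et al. (2018).

Our algebraic tools are classical. Lemma 5.1 is an affine form of the rigidity lemma (Mumford, 1970), proved by rescaling in the spirit of Zalcman (1975) and of the bend-and-break argument of Mori (1979). For the hyperbola it reduces to the theorem of Rosenlicht (1961) that a nowhere vanishing regular function on a product of varieties factors. The count comes from Bézout's inequality. The division into one, two, and three or more poles parallels Siegel's theorem on integral points.

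### 1.2 Paper organization

Section 2 gives the setup, Section 3 the results, Section 4 a discussion, and Section 5 the proofs.

## 2 Setup and protected propensity scores

### 2.1 Causal setup

We observe independent copies of $(X,W,Y)$, with $W\in\{0,1\}$ and $Y=Y(W)$. The covariate law $P_X$ is fixed and has support $\mathcal X\subseteq\mathbb R^d$. The following is assumed throughout.

**Assumption 2.1.** The potential outcomes are bounded and independent of $W$ given $X$. Each propensity score $e(x)=\mathrm P(W=1\mid X=x)$ under consideration is bounded away from $0$ and $1$, by constants that may depend on $e$.

Write $\pi_1=e$, $\pi_0=1-e$, $\rho=(1-e)/e$ and $m_\omega(x)=\mathrm E\{Y(\omega)\mid X=x\}$. The ATE is $\tau=\mathrm E(m_1-m_0)$. A *propensity model* is any set $\mathcal E$ of scores. Let $\mathcal P(\mathcal E)$ consist of the laws with covariate law $P_X$, score in $\mathcal E$, and unrestricted outcomes. Two scores are in the same *intercept class* if their logits differ by a constant.

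Some results use one more condition.

**Assumption 2.2.** The set $\mathcal X$ is connected, and every score in $\mathcal E$ is continuous on it.

### 2.2 Sieve imputation

Let $\mathcal V_\omega\subset L^2(P_X)$ have dimension $K_\omega$ and contain the constants. Han and Ding (2026) use a *common sieve*, $\mathcal V_0=\mathcal V_1$. Let $m^*_\omega$ and $w_\omega$ be the projections of $m_\omega$ and $1/\pi_\omega$ on $\mathcal V_\omega$ in $L^2(\pi_\omega P_X)$. Least-squares imputation converges in probability to

$$\tau_{\mathcal V}=\mathrm E\{WY+(1-W)m_1^*\}-\mathrm E\{(1-W)Y+Wm_0^*\}.$$

As Han and Ding show, the implicit weight $w_\omega$ is the unique element of $\mathcal V_\omega$ satisfying

$$\mathrm E(\pi_\omega w_\omega f)=\mathrm E f\qquad(f\in\mathcal V_\omega).\tag{2.1}$$

The normal equations give $\tau_{\mathcal V}=\mathrm E(m_1^*-m_0^*)$ and $\mathrm Em_\omega^*=\mathrm E(\pi_\omega w_\omega m_\omega)$. Their bias identity can therefore be written as

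$$\tau_{\mathcal V}-\tau=\mathrm E\{(\pi_1w_1-1)m_1\}-\mathrm E\{(\pi_0w_0-1)m_0\}.\tag{2.2}$$

Call $e$ *protected* if $\tau_{\mathcal V}=\tau$ throughout $\mathcal P(\{e\})$. By (2.2), this means $w_\omega=1/\pi_\omega$ for both arms. Hence

$$e\text{ is protected}\iff\rho\in\mathcal V_1\ \text{ and }\ 1/\rho\in\mathcal V_0.\tag{2.3}$$

The protected scores are the estimator's implicit propensity model. If a score is protected, so is its whole intercept class.

### 2.3 Weighted effects and moment representations

For a continuous *tilt* $g:(0,1)\to(0,\infty)$, define

$$\tau_g=\frac{\mathrm E\{g(e)(m_1-m_0)\}}{\mathrm Eg(e)},\qquad a(e)=\frac{g(e)}e,\qquad b(e)=\frac{g(e)}{1-e}.$$

Then $g=1$ gives the ATE, and in general

$$e=\frac b{a+b},\qquad \tau_g=\frac{\mathrm E\{WaY-(1-W)bY\}}{\mathrm E(Wa)}.\tag{2.4}$$

We say that $\tau_g$ has a *moment representation of length $D$* on $\mathcal E$ if there are an integrable $\mathbb R^D$-valued function $\phi(X,W,Y)$ and an arbitrary function $T$ such that

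$$\tau_g(P)=T(\mathrm E_P\phi)\qquad\text{for all }P\in\mathcal P(\mathcal E).$$

Any consistent estimator that is a fixed continuous function of finitely many sample means yields such a representation. This covers pooled and interacted least squares, two-stage least squares, and regression on polynomials in a fitted linear probability.

## 3 Main results

### 3.1 Rigidity of the implicit propensity model

Let

$$N=\binom{K_0+K_1-2}{K_1-1}.$$

**Theorem 3.1 (Rigidity).** *Let $P_X$ and the two sieves be arbitrary.*

*(i) There are a measurable map $s:\mathcal X\to\{1,\dots,N\}$ and functions $o_1,\dots,o_N$ such that every protected score satisfies*

$$\operatorname{logit}e(X)=o_j(X)+\gamma_{s(X)}\quad\text{almost surely}$$

*for some $j\le N$ and $\gamma\in\mathbb R^N$.*

*(ii) If $\mathcal X$ is connected, the continuous protected scores form at most $N$ intercept classes.*

*(iii) Let $X$ be uniform on $[0,1]$. For all $K_0,K_1$, some pair of sieves attains the bound in (ii). For every $K\ge3$, some common sieve of dimension $K$ protects at least $\binom{2K-4}{K-2}+1$ intercept classes of continuous scores.*

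No regularity of the features is assumed, so the theorem covers splines, wavelets and the fixed features of a neural network. The strata in (i) are needed, because the indicators of a partition protect every score that is constant on its cells. For a common sieve, the bounds in (ii) and (iii) differ by a factor below four. The largest possible number of classes thus has order $4^K/\sqrt K$.

The failure is uniform over the choice of features.

**Corollary 3.1.** *Suppose Assumption 2.2 holds and $\mathcal E$ meets more than $N$ intercept classes. There is $c>0$ such that every pair of sieves of dimensions $K_0,K_1$ has $|\tau_{\mathcal V}-\tau|\ge c$ at some law in $\mathcal P(\mathcal E)$ with $\mathrm Em_0^2\le1$ and $\mathrm Em_1^2\le1$.*

### 3.2 Other regression estimators

The restriction is not peculiar to least squares. We begin with a criterion for moment representations.

**Proposition 3.1.** *The effect $\tau_g$ has a moment representation on $\mathcal E$ if and only if*

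$$\mathcal A=\operatorname{span}\{a(e):e\in\mathcal E\}\quad\text{and}\quad\mathcal B=\operatorname{span}\{b(e):e\in\mathcal E\}$$

*are finite-dimensional. If the representation has length $D$, both dimensions are at most $D$.*

Nonlinear outcome models need not depend on the data through finitely many means, so we treat them separately. Let $P_\omega$ be the law of $(X,Y)$ given $W=\omega$. An *armwise rule* consists of predictors $f_\omega(x,\theta)$ and fitting maps $P_\omega\mapsto\theta_\omega\in\mathbb R^{K_\omega}$ that are continuous in total variation. Its population value is

$$\mathrm E\{WY+(1-W)f_1(X,\theta_1)\}-\mathrm E\{(1-W)Y+Wf_0(X,\theta_0)\}.\tag{3.1}$$

The rule *protects* $\mathcal E$ if (3.1) equals $\tau$ for every law with $e\in\mathcal E$, binary outcomes satisfying $1/4\le m_\omega\le3/4$, and a covariate density relative to $P_X$ bounded away from zero and infinity.

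**Theorem 3.2 (Least squares is universal).**

*(i) If the ATE has a moment representation of length $D$ on $\mathcal E$, then least-squares imputation with suitable sieves of dimension at most $D+1$ protects $\mathcal E$.*

*(ii) If an armwise rule protects $\mathcal E$, then so does least-squares imputation with suitable sieves of dimensions at most $K_\omega+1$.*

*In either case, under Assumption 2.2, $\mathcal E$ meets only finitely many intercept classes.*

### 3.3 Which estimands admit a large propensity model

Suppose $g$ is a real rational function, finite and positive on $(0,1)$. Let $\Sigma$ be the set of points of $\mathbb C\cup\{\infty\}$ at which $a$ or $b$ has a pole. It is nonempty because $a/b$ is nonconstant, and it does not meet $(0,1)$.

**Theorem 3.3 (Trichotomy).** *Under Assumption 2.2, $\tau_g$ has a moment representation on $\mathcal E$ if and only if the applicable condition below holds.*

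*(i) If $\Sigma=\{\sigma\}$: the functions $\ell(e)$, $e\in\mathcal E$, span a finite-dimensional space. Here $\ell(e)=1/(e-\sigma)$, or $\ell(e)=e$ when $\sigma=\infty$.*

*(ii) If $\Sigma=\{\sigma,\sigma'\}$ with $\sigma$ finite: the functions $U(e)$, $e\in\mathcal E$, fall into finitely many proportionality classes. Here $U(e)=(e-\sigma)/(e-\sigma')$, or $U(e)=e-\sigma$ when $\sigma'=\infty$.*

*(iii) If $|\Sigma|\ge3$: $\mathcal E$ has finitely many nonconstant members.*

| Tilt $g(e)$ | $\Sigma$ | Possible propensity models |
|---|---|---|
| $e$ (treated) | $\{1\}$ | $1/(1-e)$ linear in features |
| $1-e$ (controls) | $\{0\}$ | $1/e$ linear in features |
| $e(1-e)$ (overlap) | $\{\infty\}$ | $e$ linear in features |
| $e(1-e)/(1-e+\kappa e)$, $0<\kappa\ne1$ | $\{1/(1-\kappa)\}$ | $1/(1-e+\kappa e)$ linear in features |
| $1$ (ATE) | $\{0,1\}$ | finitely many intercept classes |
| $1/(1+e)$ | $\{-1,0,1\}$ | constants and finitely many other scores |

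The first three rows show that the links in the classical results are forced. The fourth tilt describes the effect of multiplying the treatment odds by $\kappa$, the incremental intervention of Kennedy (2019).

**Remark 3.1.** Case (i) has a closed-form estimator. Let $\ell(e)=V^\top\gamma$ for a vector $V$ of bounded, linearly independent features. For finite $\sigma$, which is then real, solve the sample version of $\mathrm E\{(W-\sigma)VV^\top\}\gamma=\mathrm EV$. The population matrix is definite because $e-\sigma$ has one sign. For $\sigma=\infty$, regress $W$ on $V$. Since $a$ and $b$ are polynomials in $\ell$, substitution in (2.4) gives a rational function of sample means that is consistent for all outcome regressions.

The logistic model is excluded for every tilt, rational or not.

**Proposition 3.2.** *Let $u(X)$ be bounded with infinite support. If $\mathcal E$ contains the scores with $\operatorname{logit}e=\theta u$ for all $\theta$ in an open interval, then no $\tau_g$ has a moment representation on $\mathcal E$.*

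### 3.4 More than two treatments

Let $W\in\{1,\dots,L\}$, with propensity vector $\pi=(\pi_1,\dots,\pi_L)$, and impute each arm on a sieve $\mathcal V$ of dimension $K$. Call $\pi$ protected if all pairwise ATEs are recovered for all outcome regressions. As in (2.3), this means $1/\pi_l\in\mathcal V$ for every $l$.

**Theorem 3.4.** *Let $\mathcal X$ be connected and $x_0\in\mathcal X$. At most $L^{KL}$ continuous protected propensity vectors take any given value at $x_0$.*

Thus the $L-1$ free coordinates of $\pi(x_0)$ determine the entire score up to finitely many choices. All $L-1$ parameters can occur. Given functions $o_l$ bounded away from zero and infinity, the span of the ratios $o_j/o_l$ protects $\pi_l\propto\lambda_lo_l$ for every positive vector $\lambda$.

### 3.5 A larger model when the effect lies in the sieve

If the outcome regressions are related, the biases of the two arms can cancel. One of the conditions of Chattopadhyay and Zubizarreta (2023) is of this kind: it combines a constant effect, a linear score, and a restriction on covariate variances. We now characterize the cancellation.

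Let $\mathcal V$ be a common sieve of bounded functions. Let $\mathcal O$ be the set of $v\in\mathcal V$ for which some $s\in\mathcal V$ satisfies

$$\operatorname*{ess\,inf}(s-|v|)>0,\qquad\mathrm E\{(s-v^2/s-2)f\}=0\quad(f\in\mathcal V).\tag{3.2}$$

**Theorem 3.5.**

*(i) For a given score, the following are equivalent: $\tau_{\mathcal V}=\tau$ whenever $m_1=m_0$; $\tau_{\mathcal V}=\tau$ whenever $m_1-m_0\in\mathcal V$; and $ew_1=(1-e)w_0$ almost surely.*

*(ii) The set $\mathcal O$ is open in $\mathcal V$ and contains the constants. For $v\in\mathcal O$, the solution $s_v$ of (3.2) is unique and smooth in $v$.*

*(iii) The scores in (i) whose implicit weights are bounded below by a positive constant are exactly*

$$e_v=\tfrac12(1+v/s_v),\qquad v\in\mathcal O,$$

*and distinct $v$ give distinct scores.*

Under a constant effect, imputation therefore tolerates an arbitrary baseline regression on a $K$-parameter family of scores. Unlike the model in (2.3), this family depends on the distribution of the covariates, through (3.2).

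## 4 Discussion

The ATE weights lie on the hyperbola $(a-1)(b-1)=1$. The weights for the effect on the treated and for the overlap-weighted effect lie on straight lines. A line has a polynomial parametrization, into which any linear combination of features can be substituted. A hyperbola has none, and the proofs show that this accounts for the rigidity.

Augmented weighting, propensity-weighted regression, and regression on a fitted inverse score all escape Theorem 3.2. They let the fitted propensity score determine which outcome moments are used. Growing sieves escape by using ever more moments. Within the two classes in Theorem 3.2, least-squares imputation can protect every propensity model that any competitor can, but under Assumption 2.2 none of those models has a free slope.

We have not determined the exact maximal count for a common sieve, which Theorem 3.1 gives within a factor of four. For nonrational tilts, we have the criterion in Proposition 3.1 and the exclusion in Proposition 3.2, but no explicit classification.

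## 5 Proofs

Varieties are over $\mathbb C$. We use the following standard facts.

* **(F1)** Any two points of an irreducible variety of positive dimension lie on an irreducible curve in it (Mumford, 1970, Section 6).
* **(F2)** The intersection of an irreducible projective variety of degree $D$ with a linear subspace has at most $D$ irreducible components (Fulton, 1998, Section 12.3). The Segre embedding of $\mathbb P^{K_1-1}\times\mathbb P^{K_0-1}$ has degree $N$. The degree-$L$ Veronese embedding of $\mathbb P^n$ has degree $L^n$.
* **(F3)** Every algebraic set is a finite disjoint union of smooth, irreducible, locally closed affine varieties. The coordinate ring of a smooth irreducible affine variety is integrally closed. A regular function on a product of affine varieties is a finite sum of products of regular functions on the factors.

### 5.1 Two rigidity lemmas

**Lemma 5.1.** *Let $\mathsf Y,\mathsf Z$ be irreducible affine varieties, $\Gamma\subseteq\mathbb C^L$ an algebraic set, and $w:\mathsf Y\times\mathsf Z\to\Gamma$ a regular map. Suppose $w(y,z_0)=w^0$ for all $y$, and no nonconstant polynomial map $Q:\mathbb C\to\Gamma$ has $Q(0)=w^0$. Then $w(y,z)$ does not depend on $y$.*

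*Proof.* By (F1) and normalization, we may assume that $\mathsf Y$ and $\mathsf Z$ are smooth irreducible affine curves. In a local coordinate $\zeta$ at $z_0$, write

$$w=w^0+\sum_{k\ge1}c_k(y)\zeta^k.$$

Each $c_k$ is regular on $\mathsf Y$ and meromorphic on its smooth compactification.

Suppose some $c_k$ has a pole at an added point, with local coordinate $s$. Let $n_k$ be the largest pole order there among the coordinates of $c_k$, or zero if there is no pole. By (F3), $w$ is a finite sum of products. Cauchy's estimates therefore give $n$ and $C$ such that $n_k\le n$ and $\|c_k(s)\|\le C^k|s|^{-n}$ for all $k$ and small $s$. In particular, $\lambda=\max_kn_k/k$ is attained and positive.

Fix $t\in\mathbb C$, put $\zeta=s^\lambda t$, and let $s\downarrow0$ through real values. The terms with $k>n/\lambda$ have total norm at most

$$\sum_{k>n/\lambda}(C|t|)^ks^{\lambda k-n}\longrightarrow0.$$

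Each remaining term converges to $\gamma_kt^k$, where $\gamma_k\ne0$ exactly when $n_k=\lambda k$. Since $\Gamma$ is closed, $Q(t)=w^0+\sum_{k\le n/\lambda}\gamma_kt^k$ is a nonconstant polynomial map into $\Gamma$. This contradicts the hypothesis.

Every $c_k$ is thus holomorphic on a compact connected Riemann surface, hence constant. For any $y,y'$, the regular maps $w(y,\cdot)$ and $w(y',\cdot)$ agree near $z_0$, and so agree on $\mathsf Z$. ∎

**Lemma 5.2.** *Let $\mathcal F$ be a nonempty family of nowhere vanishing complex functions on a set. Suppose there are maps $p$ into $\mathbb C^{K_1}$ and $q$ into $\mathbb C^{K_0}$ such that each $F\in\mathcal F$ has the form $F=\alpha_F^\top p$ with $1/F=\beta_F^\top q$. Then $\mathcal F$ splits into at most $N$ classes, and the set into at most $N$ strata, such that $F/F'$ is constant on each stratum whenever $F,F'$ are in the same class. The strata are preimages of Borel sets under $(p,q)$.*

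*If the set is a connected topological space and all $F$ are continuous, then $\mathcal F$ has at most $N$ proportionality classes.*

*Proof.* For nonempty $S\subseteq\mathbb C^{K_1}\times\mathbb C^{K_0}$, let

$$S^\circ=\{(\alpha,\beta):(\alpha^\top p)(\beta^\top q)=1\text{ for all }(p,q)\in S\}.$$

Fix $(p_0,q_0)\in S$. The scaling $(\alpha,\beta)\mapsto(\lambda\alpha,\beta/\lambda)$ identifies $S^\circ$ with $(\mathbb C\setminus\{0\})\times S'$, where $S'$ is its slice $\alpha^\top p_0=\beta^\top q_0=1$. This slice is an open part of the subset of $\mathbb P^{K_1-1}\times\mathbb P^{K_0-1}$ defined by

$$(\alpha^\top p)(\beta^\top q)=(\alpha^\top p_0)(\beta^\top q_0),\qquad(p,q)\in S.$$

These equations are linear in the Segre coordinates. By (F2), $S^\circ$ has at most $N$ irreducible components.

Take $S$ to be the image of $(p,q)$, and put $\mathsf Y=S^\circ$ and $\mathsf Z=\mathsf Y^\circ$. Then $\mathsf Y$ contains every $(\alpha_F,\beta_F)$, and $\mathsf Z\supseteq S$. Assign each function, and each point, to the first component of $\mathsf Y$, respectively $\mathsf Z$, that contains its vector.

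On $\mathsf Y\times\mathsf Z$, the function $A=\alpha^\top p$ has the regular reciprocal $\beta^\top q$. On a product of components $\mathsf Y_i\times\mathsf Z_j$, choose $z_0\in\mathsf Z_j$ and set

$$w(y,z)=\left(\frac{A(y,z)}{A(y,z_0)},\ \frac{A(y,z_0)}{A(y,z)}\right).$$

This map takes values in $\{w_1w_2=1\}$ and equals $(1,1)$ at $z_0$. Two polynomials with product one are constant, so Lemma 5.1 applies. It shows that $A(y,z)/A(y',z)$ does not depend on $z\in\mathsf Z_j$ for $y,y'\in\mathsf Y_i$.

The last assertion follows because a continuous function with finitely many values on a connected space is constant. ∎

### 5.2 Proof of Theorem 3.1

Let $p$ and $q$ be vectors of basis functions for $\mathcal V_1$ and $\mathcal V_0$. Discard the null set on which $(p(x),q(x))$ lies outside the support of its distribution. By (2.3), a protected score has $\rho=\alpha^\top p$ and $1/\rho=\beta^\top q$ almost surely. The identity $(\alpha^\top p)(\beta^\top q)=1$ then holds on that entire support.

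Apply Lemma 5.2 to the functions $\alpha^\top p$, and take the $o_j$ to be the logits of class representatives. This proves (i). For two continuous scores in the same class, the difference of logits lies in a finite set almost surely, and hence everywhere on $\mathcal X$. Connectedness makes it constant, which proves (ii).

For (iii), write $q_I(x)=\prod_{i\in I}(x+i)$ for $I\subseteq[M]=\{1,\dots,M\}$. First let $M=K_0+K_1-2$, and partition $[M]$ into sets $I_\omega$ of sizes $K_\omega-1$. The space

$$\mathcal V_\omega=\{r/q_{I_\omega}:r\text{ is a polynomial of degree at most }K_\omega-1\}$$

has dimension $K_\omega$ and contains the constants. For each of the $N$ sets $I$ of size $K_1-1$,

$$\rho_I=q_I/q_{I_1}\in\mathcal V_1,\qquad1/\rho_I=q_{I^c}/q_{I_0}\in\mathcal V_0.$$

These functions are positive on $[0,1]$ and pairwise nonproportional.

For a common sieve, let $M=2K-4$ and

$$\mathcal V=\operatorname{span}\{1,\ x^jq_{[M]}^{-1/2}:0\le j\le K-2\}.$$

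Its dimension is $K$ because $q_{[M]}$ is not the square of a polynomial. For $|I|=K-2$, the function $\rho_I=q_Iq_{[M]}^{-1/2}$ is nonconstant and lies in $\mathcal V$, as does its reciprocal $\rho_{I^c}$. These functions and the constants give the stated number of classes. ∎

### 5.3 Proof of Corollary 3.1

Choose $N+1$ scores in distinct intercept classes. Linear relations among continuous functions hold on all of $\mathcal X$ if they hold almost surely. By Lemma 5.2, either the odds $\rho^{(i)}$ span more than $K_1$ dimensions in $L^2(P_X)$, or their reciprocals span more than $K_0$. By symmetry, assume the former.

The $(K_1+1)$st largest eigenvalue $\lambda$ of their Gram matrix is positive. Every $K_1$-dimensional space satisfies $\sum_i\operatorname{dist}^2(\rho^{(i)},\mathcal V_1)\ge\lambda$. If $c_0>0$ is a common lower bound for the chosen scores, then one of them has

$$\|ew_1-1\|_2\ge c_0\|(w_1-1)-\rho\|_2\ge c_0\sqrt{\lambda/(N+1)}.$$

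Take $m_0=0$ in (2.2) and maximize over bounded $m_1$ with $\|m_1\|_2\le1$. The supremum is $\|ew_1-1\|_2$, so half the last bound serves as $c$. ∎

### 5.4 Proof of Proposition 3.1

Suppose a representation exists, and put $\Delta(x)=\phi(x,1,1)-\phi(x,1,0)$. Fix $e\in\mathcal E$. Consider binary outcomes with $m_0=1/2$ and $m_1=1/2+\epsilon h$, where $h$ is bounded and $\epsilon$ is small. Relative to $\epsilon=0$, the mean of $\phi$ changes by $\epsilon\mathrm E(e\Delta h)$, and $\tau_g$ changes by $\epsilon\mathrm E\{g(e)h\}/\mathrm Eg(e)$.

Thus $\mathrm E(e\Delta h)=0$ implies $\mathrm E\{g(e)h\}=0$. A linear functional that vanishes on the common kernel of finitely many others is a linear combination of them. Hence $g(e)/e$ lies in the span of the $D$ coordinates of $\Delta$, which does not depend on $e$. So $\dim\mathcal A\le D$, and the control arm gives $\dim\mathcal B\le D$.

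Conversely, suppose both spaces are finite-dimensional. Let products of spaces denote spans of pointwise products. Take $\phi$ to list bases of

$$WY\mathcal A,\quad(1-W)Y\mathcal B,\quad W\mathcal A,\quad W\mathcal A^2\mathcal B,\quad(1-W)\mathcal A\mathcal B^2.$$

Let $P,P'\in\mathcal P(\mathcal E)$ give $\phi$ the same mean, and let their weight functions be $(a,b)$ and $(a',b')$. Put $h=a'b-ab'$. The variable $\{Wa'-(1-W)b'\}h$ is a linear combination of coordinates of $\phi$ and has mean zero under $P'$. Its mean under $P$ is therefore zero too, and by (2.4) this mean is $\mathrm E\{h^2/(a+b)\}$.

It follows that $h=0$ and $e=e'$ almost surely. Then (2.4) gives $\tau_g(P)=\tau_g(P')$, so $\tau_g$ is a function of the mean of $\phi$. ∎

### 5.5 Proof of Theorem 3.2

For (i), apply Proposition 3.1 with $g=1$, adjoin the constants to $\mathcal A$ and $\mathcal B$, and use (2.3).

For (ii), suppose scores $e^{(i)}\in\mathcal E$, $0\le i\le K_1$, have linearly independent odds $\rho^{(i)}$. For a unit vector $s\in\mathbb R^{K_1+1}$, put $h_s=\sum_is_i\rho^{(i)}$. Let $P^{i,s}$ have score $e^{(i)}$, covariate law $(c_i/e^{(i)})P_X$ with normalizing constant $c_i$, and binary outcomes with $m_0=1/2$ and $m_1=1/2+\epsilon h_s$. Here $\epsilon>0$ is small and fixed.

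The treated covariates have law $P_X$ in every case. The treated-arm law therefore depends only on $s$, and does so continuously. The control-arm law depends only on $i$. By the Borsuk–Ulam theorem, there is an $s$ at which $\theta_1$ takes the same value as at $-s$.

Between $P^{i,-s}$ and $P^{i,s}$, the only term of (3.1) that changes is $\mathrm E(WY)$. The ATE changes by that same amount plus

$$2\epsilon c_i\int\rho^{(i)}h_s\,dP_X.$$

Protection forces this integral to vanish for every $i$. Hence $\int h_s^2\,dP_X=0$, contradicting independence. The odds thus span at most $K_1$ dimensions, and by symmetry their reciprocals span at most $K_0$. Adjoin the constants and use (2.3).

The final assertion is Theorem 3.1(ii). ∎

### 5.6 Proof of Theorem 3.3

*Sufficiency.* In case (i), $a$ and $b$ are polynomials in $\ell$. In case (ii), they are Laurent polynomials in $U$. In both cases the stated condition makes $\mathcal A$ and $\mathcal B$ finite-dimensional, as it plainly does in case (iii). Proposition 3.1 applies.

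*Necessity.* By Proposition 3.1, $\mathcal A$ and $\mathcal B$ are finite-dimensional. By continuity, this also holds for them as spaces of functions on $\mathcal X$. We first prove that

$$\{f(e):e\in\mathcal E\}\text{ has finite-dimensional span for every rational }f\text{ with poles in }\Sigma.\tag{5.1}$$

Call a function on $\mathcal E\times\mathcal X$ *separable* if it is a finite sum of products of a function on $\mathcal E$ and a function on $\mathcal X$. Separable functions form a ring. It contains $(e,x)\mapsto r(e(x))$ for every $r$ in the ring of rational functions $R=\mathbb C[a,b]$.

Write $f$ in lowest terms, and multiply its numerator and denominator by a large power of $a+b$. By (2.4), this gives $f=r_1/r_2$ with $r_1,r_2\in R$ and $r_2$ nowhere zero on $(0,1)$.

The integral closure of $R$ in the rational function field is the intersection of the valuation rings containing $R$. It therefore consists of the rational functions with poles in $\Sigma$. So $f$ is integral over $R$, and there are $c_1,\dots,c_n\in R$ with

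$$r_1^n+c_1r_1^{n-1}r_2+\dots+c_nr_2^n=0.\tag{5.2}$$

Collect the factors in separable expansions of $r_1,r_2,c_1,\dots,c_n$ into vectors $y_e$ and $z_x$. These $n+2$ functions become polynomials in $(y,z)$. Identity (5.2) extends to $\mathsf Y\times\mathsf Z$, where $\mathsf Y$ and $\mathsf Z$ are the Zariski closures of $\{y_e\}$ and $\{z_x\}$.

Partition both sets as in (F3), and consider a product $\mathsf Y_i\times\mathsf Z_j$ containing some $(y_e,z_x)$. On it, $r_2$ is not identically zero, and (5.2) makes $r_1/r_2$ integral over the coordinate ring. The product is smooth and irreducible, so $r_1/r_2$ is regular and hence a finite sum of products. It equals $f(e(x))$ at every $(y_e,z_x)$ in the block, because $r_2\ne0$ there. Multiplying by block indicators and summing shows that $f(e(x))$ is separable. This proves (5.1).

Case (i) follows by taking $f=\ell$. In case (ii), take $f=U$ and $f=1/U$, and apply Lemma 5.2.

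In case (iii), let $U$ be a Möbius map sending three points of $\Sigma$ to $0,1,\infty$. Then (5.1) applies to $U$, $1-U$ and their reciprocals. Two applications of Lemma 5.2 split $\mathcal E$ into finitely many classes, within each of which

$$U(e')=\lambda U(e),\qquad1-U(e')=\mu\{1-U(e)\}$$

for constants $\lambda,\mu$ depending on the pair. Hence $(\mu-\lambda)U(e)=\mu-1$. If $e$ is nonconstant, then $\lambda=\mu=1$ and $e'=e$. Each class thus has at most one nonconstant member. ∎

### 5.7 Proof of Proposition 3.2

If a representation exists, then $D=\dim(\mathcal A+\mathcal B)$ is finite. Choose $r=D+1$ slopes $\theta_i$ in the interval that are linearly independent over $\mathbb Q$, with weight functions $a_i,b_i$. Since $b_i/a_i=\exp(\theta_iu)$,

$$\prod_{i=1}^ra_i^{n-k_i}b_i^{k_i}=\Big(\prod_{i=1}^ra_i^n\Big)\exp\Big(u\sum_ik_i\theta_i\Big),\qquad0\le k_i\le n.$$

A nontrivial combination of real exponentials with distinct exponents has finitely many real zeros. These $(n+1)^r$ functions are therefore linearly independent. They are also polynomials of degree $rn$ in $D$ fixed functions, so $(n+1)^{D+1}\le(rn+1)^D$. This fails for large $n$. ∎

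### 5.8 Proof of Theorem 3.4

Replace $\mathcal V$ by the span of the functions $1/\pi_l$ over all continuous protected $\pi$. This does not increase $K$, and it gives a continuous basis $V$. Let $\mathsf Z$ be the Zariski closure of $V(\mathcal X)$. For $y\in\mathbb C^{K\times L}$ put $w(y,z)=y^\top z$, and let

$$\Gamma=\Big\{w\in\mathbb C^L:\prod_lw_l=\sum_l\prod_{j\ne l}w_j\Big\}.$$

Suppose a polynomial map $Q$ into $\Gamma$ has $Q_l(0)=1/p_l$ for a positive probability vector $p$. Then $\sum_l1/Q_l(t)=1$ as rational functions. Letting $t\to\infty$ shows that the $p_l$ belonging to constant coordinates already sum to one. Hence $Q$ is constant.

Given the prescribed value $p^0$, define

$$\mathsf Y=\{y:\ w(y,z)\in\Gamma\text{ for all }z\in\mathsf Z,\ \ w(y,V(x_0))=(1/p^0_l)_l\}.$$

Its equations have degree at most $L$ in $KL$ variables. By (F2), it has at most $L^{KL}$ irreducible components. Let a component $\mathsf Y'$ contain the coefficient matrix $y^*$ of a protected score. It suffices to show that $\mathsf Y'=\{y^*\}$.

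The set

$$\mathcal C=\{x\in\mathcal X:w(y,V(x))=w(y^*,V(x))\text{ for all }y\in\mathsf Y'\}$$

is closed and contains $x_0$. If $x\in\mathcal C$, Lemma 5.1 applies to $\mathsf Y'\times\mathsf Z_j$ for each component $\mathsf Z_j$ through $V(x)$. These components cover a neighborhood of $V(x)$ in $\mathsf Z$, so $\mathcal C$ is open. By connectedness $\mathcal C=\mathcal X$, and linear independence of the basis gives $\mathsf Y'=\{y^*\}$. ∎

### 5.9 Proof of Theorem 3.5

Rearranging (2.2) gives

$$\tau_{\mathcal V}-\tau=\mathrm E[\{ew_1-(1-e)w_0\}m_0]+\mathrm E\{(ew_1-1)(m_1-m_0)\}.$$

By (2.1), the second term vanishes when $m_1-m_0\in\mathcal V$. Since $m_0$ is arbitrary, (i) follows.

If $s$ and $s'$ both solve (3.2), subtract the equations and take $f=s-s'$. This gives $\mathrm E[(s-s')^2\{1+v^2/(ss')\}]=0$, so $s=s'$. The derivative of (3.2) in $s$ is the positive definite form $(h,f)\mapsto\mathrm E\{(1+v^2/s^2)hf\}$. The inequality in (3.2) is an open condition because the features are bounded. The implicit function theorem now gives openness and smoothness. For constant $v$, the solution is $s=1+\sqrt{1+v^2}$. This proves (ii).

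For $v\in\mathcal O$ and $s=s_v$, the score $e_v$ is bounded away from $0$ and $1$, and

$$e_v(s-v)=(1-e_v)(s+v)=\tfrac12(s-v^2/s).$$

By (3.2) and uniqueness in (2.1), its implicit weights are $w_1=s-v$ and $w_0=s+v$. They are bounded below by a positive constant, they satisfy (i), and they determine $v$.

Conversely, take a score satisfying (i) with such weights, and put $s=(w_0+w_1)/2$ and $v=(w_0-w_1)/2$. Then $e=w_0/(w_0+w_1)=\frac12(1+v/s)$, and (2.1) becomes (3.2). This proves (iii). ∎
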